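# TWO SHARP THRESHOLDS FOR THE REGULARIZATION OF NONCONVEX SPLIT FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

*Regularized algorithms select a point of a solution set $K$ through a variational inequality for $B-\gamma\psi$. Here $B$ is self-adjoint and strongly positive with coefficient $\tau$, and $\psi$ is a $\delta$-contraction with $0<\gamma\delta<\tau$. We ask how large the distance $d$ from the zero of this operator to $K$ may be when $K$ is only $r$-prox-regular. Put $q=(\|B\|-\tau+2\gamma\delta)/(\|B\|+\tau)$. If $d\le r(1-q)/(1+q)$, the inequality, in normal cone form, is solvable in every Hilbert space. For split feasibility problems with a surjective operator and a local error bound, the inertial algorithm of Kumar, Thakur, Turcanu and Sharma then converges strongly from the points of $K$ in an explicit ball, for suitable parameters with small regularization and inertia. In finite dimension, solutions exist in the larger range $d<(1-q)r$, and a measure of noncompactness interpolates between the two constants. Each constant is best possible in terms of $q$. Between the two thresholds there may be no solution in infinite dimension, the algorithm may diverge in $\mathbb R^3$, and deterministic methods need exponentially many evaluations in the worst case.*

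**Keywords:** Strong convergence, split feasibility problem, prox-regular set, viscosity method, hyperbolic metric.

**MSC2020:** 47H10, 47H08, 47J20, 47J25, 65J15

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be bounded and linear. The split feasibility problem of Censor and Elfving [9] asks for a point $x\in C$ with $Ax\in Q$. Moudafi and Thakur [15] gave a self-adaptive algorithm for its proximal version and allowed the second function to be nonconvex. Shehu, Cai and Iyiola [19] combined that algorithm with the viscosity method [14].

Kumar, Thakur, Turcanu and Sharma [12] added inertia, a strict pseudocontraction $T$, and the regularizing operator $B-\gamma\psi$ of Marino and Xu [13]. If $K$ denotes the set of common solutions, their limit point is described by

$$\langle (B-\gamma\psi)x^*,x^*-x\rangle\le 0,\qquad \forall x\in K. \tag{1.1}$$

For closed convex $K\neq\emptyset$, this inequality has exactly one solution, wherever the zero $u$ of $B-\gamma\psi$ lies. We call $u$ the *anchor*.

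The same description is given in [12, Theorem 5.1] for nonconvex problems, with no condition on $u$. There it needs to be changed. If $K$ is the unit circle, $B=I$ and $\gamma\psi\equiv u$ with $\|u\|<1$, then $x=-x^*$ violates (1.1). The natural replacement is

$$\text{find } x^*\in K \text{ such that } (\gamma\psi-B)x^*\in N_K(x^*), \tag{1.2}$$

where $N_K$ is the proximal normal cone. It agrees with (1.1) for convex $K$. This leads to our question: *how far from a nonconvex solution set may the anchor be placed?*

Variational inequalities on prox-regular sets were studied by Bounkhel, Tadj and Hamdi [7], Suwannawit and Petrot [20], and others. The usual argument makes a projected step contract the norm, which requires a bound on the size of the operator along the iteration. For gradients, Balashov [2] (see also [3]) and Barber and Ha [4] proved linear convergence when the gradient is smaller than $r$ times the modulus of strong convexity on a suitable set.

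When $B-\gamma\psi$ is a gradient, the sufficiency of our first constant for the projected method, with strict inequality, can be read from Balashov's condition on a sublevel set. A general contraction $\psi$ has no potential, so sublevel sets are not available.

Let $K$ be $r$-prox-regular, let $d=d_K(u)$, and let $q$ be as in the abstract. Then

$$\frac{1-q}{1+q}=\frac{\tau-\gamma\delta}{\|B\|+\gamma\delta},\qquad 1-q=\frac{2(\tau-\gamma\delta)}{\|B\|+\tau}.$$

For the class of all problems with a given $q$ and $d\le tr$, we obtain the following answer.

| Range of $t$ | $2\le\dim H_1<\infty$ | $\dim H_1=\infty$ |
|---|---|---|
| $t\le\frac{1-q}{1+q}$ | (1.2) is always solvable | (1.2) is always solvable |
| $\frac{1-q}{1+q}<t<1-q$ | (1.2) is always solvable | (1.2) may be unsolvable |
| $t>1-q$ | (1.2) may be unsolvable | (1.2) may be unsolvable |

Section 3 treats the first range. Its main observation is that the projected step contracts the *Poincaré metric* of a ball centred at the anchor. The use of such a metric in place of compactness goes back to Earle and Hamilton [11] for holomorphic maps. We deduce strong convergence of the algorithm of [12] for indicator functions, under conditions (C1)–(C4) below, small parameters and a start in an explicit ball.

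Section 4 proves existence in the second range, and Section 5 proves sharpness. Section 6 shows that the worst-case cost jumps at the first threshold, from dimension-free to exponential in the dimension.

## 2. Preliminaries

Let $K$ be a nonempty closed subset of a real Hilbert space $H$, with distance function $d_K$. For $x\in K$, the cone $N_K(x)$ consists of all $\xi$ such that $x$ is a nearest point of $K$ to $x+t\xi$ for some $t>0$. The set $K$ is *$r$-prox-regular* if

$$\langle \xi,z-x\rangle\le\frac{\|\xi\|}{2r}\|z-x\|^2,\qquad \forall x,z\in K,\ \xi\in N_K(x). \tag{2.1}$$

We write $a_\pm=\max\{\pm a,0\}$.

**Lemma 2.1** ([17]). *Let $K$ be $r$-prox-regular. Every $y$ with $d_K(y)<r$ has a unique nearest point $P_Ky\in K$. For two such points,*

$$\Big(1-\frac{d_K(y)+d_K(y')}{2r}\Big)\|P_Ky-P_Ky'\|\le\|y-y'\|.$$

*If $\xi\in N_K(x)$ and $\|\xi\|<r$, then $P_K(x+\xi)=x$.*

**Lemma 2.2.** *The intersection $K$ of the unit sphere with a nonzero closed convex cone is $1$-prox-regular.*

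*Proof.* Let $x,z\in K$ and $\xi\in N_K(x)$. The curve $(x+tz)/\|x+tz\|$, $0\le t<1$, lies in $K$. Hence $\langle\xi,z-\langle z,x\rangle x\rangle\le0$, and

$$\langle\xi,z-x\rangle\le(\langle z,x\rangle-1)\langle\xi,x\rangle\le\tfrac12\|\xi\|\|z-x\|^2.\qquad\square$$

**Lemma 2.3** ([8]). *If $T:H\to H$ is $k$-strictly pseudocontractive, $0\le k<1$, then $S=kI+(1-k)T$ is nonexpansive and $\operatorname{Fix}S=\operatorname{Fix}T$.*

Let $\chi$ be Kuratowski's measure of noncompactness. A continuous map $\Psi$ is a *$\kappa$-set contraction* if $\chi(\Psi Y)\le\kappa\chi(Y)$ for all bounded $Y$. The sum of a $\kappa$-Lipschitz map and a compact map is an example.

**Lemma 2.4** ([16], [10, §9]). *Let $U\subset H$ be bounded and open, and let $\mathcal H:[0,1]\times\overline U\to H$ be continuous. Suppose that:*

1. *for some $\kappa'<1$, $\chi(\mathcal H([0,1]\times Y))\le\kappa'\chi(Y)$ for all $Y\subset\overline U$;*
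2. *no $\mathcal H(t,\cdot)$ has a fixed point on $\partial U$;*
3. *$\mathcal H(0,\cdot)$ is constant, with value in $U$.*

*Then $\mathcal H(1,\cdot)$ has a fixed point.*

**Lemma 2.5** ([6]). *The closed unit ball of an infinite dimensional Hilbert space has a Lipschitz self-map without fixed points.*

**Lemma 2.6** ([18]; see [1, Theorems 1.17 and 5.1]). *There are constants $\Lambda,\varepsilon_*,c_*>0$ with the following property for all large $N$. Suppose that a deterministic algorithm, using only values of $\Phi$, finds $z$ with $\|\Phi z-z\|\le\varepsilon_*$ for every $\Lambda$-Lipschitz self-map $\Phi$ of the Euclidean unit ball of $\mathbb R^N$. Then it uses at least $2^{c_*N}$ values in the worst case.*

## 3. Main Results

Throughout the remaining sections:

- $B:H_1\to H_1$ is bounded, linear and self-adjoint, with $\langle Bx,x\rangle\ge\tau\|x\|^2$, $\tau>0$, and $b=\|B\|$;
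- $\psi:H_1\to H_1$ is a $\delta$-contraction, $0<\delta<1$, and $0<\gamma<\tau/\delta$;
- $\omega=(b+\tau)/2$, $F=\omega^{-1}(B-\gamma\psi)$ and $\Psi=I-F$;
- $K\subset H_1$ is nonempty, closed and $r$-prox-regular.

Since $\|I-\omega^{-1}B\|\le(b-\tau)/(b+\tau)$, the map $\Psi$ is a contraction with constant

$$q=\frac{b-\tau+2\gamma\delta}{b+\tau}\in(0,1).$$

Its fixed point is the anchor $u$. Every $q$-contraction arises in this way, with $B=I$ and $\gamma=1$. We put

$$d=d_K(u),\qquad D=\{x\in K:\|x-u\|\le r\sqrt{1-q^2}\}.$$

The following conditions are needed only for the algorithm.

- **(C1)** $K=\operatorname{Fix}T\cap C\cap A^{-1}(Q)$, where $T:H_1\to H_1$ is $k$-strictly pseudocontractive, $C$ is closed and convex, $Q$ is closed and $r_Q$-prox-regular for some $r_Q>0$, and $A$ is surjective.
- **(C2)** For each bounded $X\subset K$ there are $c,\varepsilon>0$ such that $d_K(x)\le c\,(\|x-Tx\|+d_C(x)+d_Q(Ax))$ whenever $d_X(x)\le\varepsilon$.
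- **(C3)** $\alpha_n>0$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\sigma_n\ge0$ and $\sigma_n/\alpha_n\to0$.
- **(C4)** For a fixed $\varepsilon_0\in(0,\frac12]$, we have $\varepsilon_0\le\beta_n\le1-\varepsilon_0$ and
$$\varepsilon_0\le\rho_n\le\max\Big\{1,\ \frac{4d_Q(Aw_n)^2}{d_Q(Aw_n)^2+d_C(w_n)^2}-\varepsilon_0\Big\}.$$

**Algorithm 3.1.** *Let $S=kI+(1-k)T$. Given $x_0,x_1\in H_1$, choose $\theta_n\ge0$ with $\theta_n\|x_n-x_{n-1}\|\le\sigma_n$ and compute*

$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=P_C\big(w_n-\mu_nA^*(I-P_Q)Aw_n\big),\\ x_{n+1}=\alpha_n\gamma\psi(x_n)+\beta_nx_n+[(1-\beta_n)I-\alpha_nB]Sy_n,\end{cases}$$

*where*

$$\mu_n=\frac{\rho_n}{2}\,\frac{d_Q(Aw_n)^2+d_C(w_n)^2}{\|A^*(I-P_Q)Aw_n\|^2+d_C(w_n)^2}.$$

*If the denominator vanishes, put $\mu_n=0$; no $\rho_n$ is then needed.*

**Remark 3.1.** This is Algorithm 5.1 of [12] for $f=i_C$ and $g=i_Q$, in which case the proximal parameters play no role. The choice $\rho_n=1$ is always admissible. If $T=I$ and $C=H_1$, then (C2) follows from the surjectivity of $A$.

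**Theorem 3.1.** *Suppose that*

$$d\le\frac{1-q}{1+q}\,r. \tag{3.1}$$

*Then (1.2) has exactly one solution $x^*$ in $D$, and the iterates $z_{n+1}=P_K\Psi z_n$ converge strongly to $x^*$ for every $z_0\in D$. If (3.1) is strict and $z_0=P_Ku$, then*

$$\|z_{n+1}-z_n\|\le\frac{4d}{\sqrt q}\,\vartheta^n,\qquad \vartheta=\frac{q}{1-(1+q)d/r}<1. \tag{3.2}$$

**Theorem 3.2.** *Let (3.1), (C1) and (C2) hold. There is $\eta>0$, depending only on the data and $\varepsilon_0$, with the following property. If (C3) and (C4) hold and*

$$\alpha_n\le\eta^2,\qquad\sigma_n\le\eta\alpha_n\qquad\text{for all } n, \tag{3.3}$$

*then, for every $x_0\in H_1$ and $x_1\in D$, Algorithm 3.1 is well defined and converges strongly to $x^*$.*

Sequences satisfying (C3) also satisfy (3.3) once finitely many terms are discarded.

In all proofs we rescale so that $r=1$. We use the notation

$$m=1-q,\quad M=1+q,\quad R(x)=\|x-u\|^2,\quad G_\lambda=P_K(I-\lambda F).$$

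Thus $D=\{x\in K:R(x)\le mM\}$, and (3.1) reads $Md\le m$. Squaring $\|\Psi x-u\|\le q\|x-u\|$ gives

$$2\langle Fx,x-u\rangle\ge\|Fx\|^2+mM\,R(x). \tag{3.4}$$

If $\xi\in N_K(x)$ is a unit vector, then $d_K(x+\xi)=1$ by (2.1). Hence

$$\|x+\xi-u\|\ge1-d. \tag{3.5}$$

For $d<1$, squaring and homogeneity yield

$$2\langle\xi,u-x\rangle\le\|\xi\|\,(R(x)+2d-d^2),\qquad\forall\xi\in N_K(x). \tag{3.6}$$

For $d<m$, define

$$R_0=d^2+2qd,\qquad V(x)=R_0-R(x),\qquad \varphi(R)=\tfrac14(R+2d-d^2)^2-mMR,$$

$$\Gamma(x)=M(m-d)(R(x)-d^2)+(Md-\|Fx\|)_+^2 .$$

Then $R_0<mM<1$ and $2d-d^2<mM$. On $K$ we have $\Gamma\ge0$ and $V\le2qd<1$. The function $\varphi$ is convex, and

$$\varphi(R_0)=-2qMd(m-d)\le0,\qquad\varphi(mM)<0. \tag{3.7}$$

**Lemma 3.1.** *Let $d<m$, $x\in D$, $0<\lambda\le1$ and $s=s_x=d_K(x-\lambda Fx)/\lambda$. Then $\lambda s<1$, the point $x'=G_\lambda x$ lies in $D$, and*

$$(1-\lambda s)V(x')\ge(1-\lambda Md)V(x)+\lambda\Gamma(x), \tag{3.8}$$

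$$R(x')\le R(x)+\lambda\varphi(R(x))\qquad\text{if } V(x)\le0. \tag{3.9}$$

*Proof.* Put $y=x-\lambda Fx$ and suppose first that $\lambda s<1$. Since $s\le\|Fx\|$, inequality (3.4) gives

$$\|y-u\|^2\le(1-\lambda mM)R(x)-\lambda(1-\lambda)s^2.$$

Applying (3.6) to $y-x'\in N_K(x')$ gives

$$\|y-u\|^2\ge(1-\lambda s)R(x')-\lambda s(2d-d^2)+\lambda^2s^2.$$

Therefore

$$(1-\lambda s)R(x')\le(1-\lambda mM)R(x)-\lambda s^2+\lambda s(2d-d^2). \tag{3.10}$$

Suppose that $d_K(x-\lambda Fx)$ reaches the value $1$ for a first time at $\lambda_0\le1$. Letting $\lambda\uparrow\lambda_0$ in (3.10), we get

$$0\le(1-\lambda_0mM)mM-\frac1{\lambda_0}+2d-d^2<-\frac{(1-\lambda_0mM)^2}{\lambda_0},$$

which is impossible. So $\lambda s<1$ always holds.

Since $R_0+2d-d^2=2Md$, inequality (3.10) can be written as

$$\begin{aligned}(1-\lambda s)V(x')&\ge V(x)+\lambda\big(s^2-2Mds+mMR(x)\big)\\&=(1-\lambda Md)V(x)+\lambda\big[(s-Md)^2+M(m-d)(R(x)-d^2)\big].\end{aligned}$$

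This proves (3.8), again because $s\le\|Fx\|$. Inequality (3.10) also gives

$$(1-\lambda s)(R(x')-R(x))\le\lambda\big[-s^2+s(R(x)+2d-d^2)-mMR(x)\big]\le\lambda\varphi(R(x)).$$

If $V(x)\le0$, the last term is nonpositive by (3.7). Then (3.9) follows, and $x'\in D$. If $V(x)>0$, then $V(x')>0$ by (3.8), and again $x'\in D$. $\square$

On the open ball $\{V>0\}$, put

$$\Delta(x,z)=\frac{\|x-z\|^2}{V(x)V(z)}.$$

Then $R_0\Delta(x,z)=\sinh^2(\varrho/2)$, where $\varrho$ is the Poincaré distance between $x$ and $z$ in that ball.

**Lemma 3.2.** *Let $d<m$, $0<\lambda\le1$ and $x,z\in D$. Then*

$$(1-\lambda s_x)(1-\lambda s_z)\|G_\lambda x-G_\lambda z\|^2\le(1-\lambda m)^2\|x-z\|^2. \tag{3.11}$$

*If $V(x)>0$ and $V(z)>0$, then*

$$\Delta(G_\lambda x,G_\lambda z)\le\Big(\frac{1-\lambda m}{1-\lambda Md}\Big)^2\frac{\Delta(x,z)}{(1+\lambda\Gamma(x))(1+\lambda\Gamma(z))}. \tag{3.12}$$

*Proof.* The map $I-\lambda F=(1-\lambda)I+\lambda\Psi$ is $(1-\lambda m)$-Lipschitz. So (3.11) follows from Lemma 2.1 and the arithmetic–geometric mean inequality. Since $0<V(x)<1$, inequality (3.8) gives

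$$(1-\lambda s_x)V(G_\lambda x)\ge(1-\lambda Md)(1+\lambda\Gamma(x))V(x),$$

and likewise for $z$. Divide (3.11) by the product of these two inequalities. $\square$

**Lemma 3.3.** *Let $Md\le m$. There are a solution $x^*\in D$ of (1.2), a Lipschitz function $L:D\to[0,2]$ and a constant $c>0$ such that, for $x\in D$ and $0<\lambda\le1$,*

$$\|x-x^*\|^2\le5L(x),\qquad L(G_\lambda x)\le\frac{L(x)}{1+c\lambda L(x)}, \tag{3.13}$$

$$R(G_\lambda x)\le\max\{mM-c,\ R(x)-c\lambda\}. \tag{3.14}$$

*Proof.* If $d=0$, take $x^*=u$ and $L=R$. By (3.9), $R(G_\lambda x)\le(1-\frac34\lambda mM)R(x)$, which implies all the assertions.

Let $d>0$ and $p=P_Ku$. Then $V(p)=2qd>0$ and $\|Fp\|\le Md$. Applying (2.1) to $u-p\in N_K(p)$, we obtain

$$R(x)-d^2\ge(1-d)\|x-p\|^2,\qquad x\in K. \tag{3.15}$$

We distinguish two cases.

**Case 1:** $\|Fp\|=Md$. We have $Fp=(p-u)+(u-\Psi p)$ with $\|u-\Psi p\|\le qd$. Equality in the triangle inequality forces $Fp=M(p-u)$. Hence $x^*=p$ solves (1.2).

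**Case 2:** $\|Fp\|<Md$. Near $p$, the second term of $\Gamma$ is bounded below by a positive constant. Away from $p$, the same holds for the first term, by (3.15). Thus $\inf_K\Gamma>0$.

Let $z_n=G_1^np$. By (3.8), $V(z_n)\ge\inf_K\Gamma$ for $n\ge1$. By (3.12), the numbers $\Delta(z_{n+1},z_n)$ decay geometrically, and they dominate $\|z_{n+1}-z_n\|^2$. So $z_n$ converges to a fixed point $x^*\in D$ of the continuous map $G_1$, and $x^*$ solves (1.2).

In both cases $V(x^*)>0$ and $\|Fx^*\|<1$, so $G_\lambda x^*=x^*$ for all $\lambda\in(0,1]$. Also, by (3.15) in Case 1 and by the boundedness of $D$ in Case 2, there is $c_1>0$ with

$$\Gamma(x)\ge c_1\|x-x^*\|^2,\qquad x\in D.$$

Define

$$L(x)=\frac{\|x-x^*\|^2}{\|x-x^*\|^2+V(x)_+}+V(x)_-.$$

On $D$ the denominator is at most $5$ and is bounded away from zero. Hence $L$ is Lipschitz and the first inequality in (3.13) holds. To prove the second, let $x'=G_\lambda x$ and $s=s_x$.

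Suppose that $V(x)\ge0$. Inequality (3.8) at $x^*$ shows that $s_{x^*}\le Md$. Using (3.11), $Md\le m$ and (3.8), we get

$$\begin{aligned}(1-\lambda s)\|x'-x^*\|^2&\le(1-\lambda Md)\|x-x^*\|^2,\\(1-\lambda s)V(x')&\ge(1-\lambda Md)\big(V(x)+c_1\lambda\|x-x^*\|^2\big).\end{aligned}$$

Together these give $L(x')\le L(x)/(1+c_1\lambda L(x))$.

Suppose that $V(x)<0$. By (3.7) and (3.9), $V(x')\ge V(x)+c_2\lambda$ for a constant $c_2>0$. Moreover,

$$L(x)=1-V(x),\qquad L(x')\le1-\tfrac15V(x')_++V(x')_-.$$

Since $L\le2$, it follows that

$$L(x')\le L(x)-\frac{c_2\lambda}{5}\le\frac{L(x)}{1+c_2\lambda L(x)/20}.$$

Finally, $R(x')\le R_0<mM$ when $V(x)\ge0$, and $R(x')\le R(x)-c_2\lambda$ otherwise. This gives (3.14). $\square$

*Proof of Theorem 3.1.* Existence and convergence follow from Lemma 3.3 with $\lambda=1$. Any solution $z\in D$ is fixed by $G_\lambda$ for small $\lambda$. Hence $L(z)=0$, and so $z=x^*$.

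Estimate (3.2) is trivial for $d=0$. For $d>0$, we have $V(z_0)=2qd$ and $\|z_1-z_0\|\le2\|Fz_0\|\le4d$. By (3.8), $V(z_1)\ge(1-Md)2qd\ge2q^2d$. Therefore (3.12) gives

$$\|z_{n+1}-z_n\|^2\le(2qd)^2\,\vartheta^{2n}\Delta(z_1,z_0)\le\frac{16d^2}{q}\,\vartheta^{2n}.\qquad\square$$

The next two lemmas show that Algorithm 3.1 follows the maps $G_\lambda$, although it never evaluates $P_K$. Comparisons of this kind over bounded time intervals are standard in the theory of asymptotic pseudotrajectories [5]. Neither lemma uses (3.1).

**Lemma 3.4.** *Let (C1), (C2) and (C4) hold, and let $X\subset K$ be bounded. There are $\varepsilon_1,c'>0$ and $\vartheta_0\in(0,1)$ such that, if $d_X(w_n)\le\varepsilon_1$, then $U_n=\beta_nw_n+(1-\beta_n)Sy_n$ is well defined and*

$$\|U_n-P_Kw_n\|\le\vartheta_0\,d_K(w_n),\qquad \|U_n-z\|\le(1+c'd_K(w_n))\|w_n-z\|\quad\forall z\in K.$$

*Proof.* We omit the index $n$. For small $\varepsilon_1$, we have $d_Q(Aw)\le\|A\|d_K(w)<r_Q$, so $v=(I-P_Q)Aw$ is defined. Put

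$$s=d_C(w),\quad t_1=\mu\|A^*v\|,\quad t_2=d_C(w-\mu A^*v),\quad t_3=\|w-Sy\|.$$

Then $s\le\|w-y\|\le t_1+t_2$. We first show that, for a constant $c'$ and all $z\in K$,

$$\|y-z\|^2\le(1+c'd_K(w))\|w-z\|^2-\frac{\varepsilon_0}{4}(t_1^2+t_2^2). \tag{3.16}$$

This is trivial if $v=0$ and $s=0$. Otherwise, $\mu$ lies between two positive constants, because $A^*$ is bounded below. Since $\|Az-P_QAw\|\le2\|A\|\|w-z\|$, inequality (2.1) for $Q$ gives

$$\langle A^*v,w-z\rangle\ge\|v\|^2-\frac{2\|A\|^2}{r_Q}\|v\|\|w-z\|^2.$$

As $P_C$ is firmly nonexpansive, it follows that

$$\|y-z\|^2\le(1+c'd_K(w))\|w-z\|^2-2\mu\|v\|^2+t_1^2-t_2^2.$$

The definition of $\mu$ says that $2\mu(\|v\|^2+s^2)=\frac4\rho(t_1^2+\mu^2s^2)$. If $\rho\le1$, this gives

$$2\mu\|v\|^2\ge4t_1^2-\tfrac14s^2\ge\tfrac72t_1^2-\tfrac12t_2^2.$$

If $\rho>1$, then (C4) gives $4\|v\|^2\ge(\rho+\varepsilon_0)(\|v\|^2+s^2)$, and so $2\mu\|v\|^2\ge(1+\varepsilon_0/4)t_1^2$. In either case (3.16) holds.

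Now

$$\|U-z\|^2\le\beta\|w-z\|^2+(1-\beta)\|y-z\|^2-\beta(1-\beta)t_3^2.$$

Furthermore, $d_Q(Aw)$ is at most a constant times $t_1$, $d_C(w)\le t_1+t_2$, and $(1-k)\|w-Tw\|\le t_1+t_2+t_3$. By (C2) and (3.16), there is $c''>0$ such that

$$\|U-z\|^2\le(1+c'd_K(w))\|w-z\|^2-c''d_K(w)^2.$$

This gives the second assertion. For the first, take $z=P_Kw$ and $\varepsilon_1\le c''/(2c')$. $\square$

Put $\lambda_i=\omega\alpha_i$. For $n\ge1$, let $n'$ be the least index with $\sum_{i=n}^{n'-1}\lambda_i\ge1$.

**Lemma 3.5.** *Let (C1)–(C4) hold. Let $X\subset K$ be bounded, with $G_\lambda X\subset X$ for $0<\lambda\le1$. There are $c,\eta_0>0$ and $\vartheta_0\in(0,1)$ with the following property. Suppose that $0<\eta\le\eta_0$, that (3.3) holds from the index $n$ on, that $d_K(x_n)\le\eta$, and that $z_n=P_Kx_n\in X$. Put $z_{i+1}=G_{\lambda_i}z_i$. Then, for $n\le i<n'$, the point $x_{i+1}$ is well defined and*

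$$d_K(x_{i+1})\le\vartheta_0d_K(x_i)+c\alpha_i\le\eta,\qquad\|x_{i+1}-z_{i+1}\|\le c\sqrt\eta. \tag{3.17}$$

*Proof.* Apply Lemma 3.4 to the set $\{z\in K:d_X(z)\le2\}$. The constants in the symbols $O(\cdot)$ below depend only on the data, $X$ and $\varepsilon_0$.

Put $e_i=\|x_i-z_i\|$. Suppose, inductively, that $d_K(x_l)\le\eta$ and $e_l\le1$ for $n\le l\le i$. We have $\|w_i-x_i\|\le\eta\alpha_i$, so Lemma 3.4 applies when $\eta_0$ is small. It gives $\|U_i-w_i\|\le2d_K(w_i)$, and hence $\|Sy_i-x_i\|=O(\eta)$. Consequently,

$$\begin{aligned}x_{i+1}&=U_i-\lambda_iFx_i-\beta_i(w_i-x_i)-\alpha_iB(Sy_i-x_i)\\&=U_i-\lambda_iFx_i+O(\eta\alpha_i).\end{aligned} \tag{3.18}$$

Thus $d_K(x_{i+1})\le\vartheta_0d_K(x_i)+O(\alpha_i)$. This is at most $\eta$ for small $\eta_0$, since $\alpha_i\le\eta^2$. Summation also gives

$$\sum_{l=n}^{i}\big(\alpha_l+d_K(x_l)\big)=O(1). \tag{3.19}$$

Let $\xi_i=z_i-\lambda_iFz_i-z_{i+1}\in N_K(z_{i+1})$. Then $\|\xi_i\|=O(\alpha_i)$. By (3.18) and Lemma 3.4 with $z=z_i$,

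$$\|x_{i+1}-z_{i+1}-\xi_i\|\le\big(1+O(\alpha_i+d_K(x_i))\big)e_i+O(\eta\alpha_i).$$

On the other hand, (2.1) with the test point $P_Kx_{i+1}$ gives

$$\|x_{i+1}-z_{i+1}-\xi_i\|^2\ge e_{i+1}^2-\|\xi_i\|\big((e_{i+1}+\eta)^2+2\eta\big).$$

Combining the two estimates, we obtain

$$e_{i+1}^2\le\big(1+O(\alpha_i+d_K(x_i))\big)e_i^2+O(\eta\alpha_i).$$

Since $e_n\le\eta$, estimate (3.19) and the discrete Gronwall inequality give $e_{i+1}^2=O(\eta)$. In particular $e_{i+1}\le1$ for small $\eta_0$, which completes the induction. $\square$

*Proof of Theorem 3.2.* Put $n_1=1$, $n_{j+1}=n_j'$ and $p_j=P_Kx_{n_j}$. We apply Lemma 3.5 with $X=D$ to the successive blocks $[n_j,n_{j+1}]$.

Suppose that $p_j\in D$ and $d_K(x_{n_j})\le\eta$, as is true for $j=1$. Let $\bar z_j$ be the last point of the comparison sequence started at $p_j$. By (3.14), $R(\bar z_j)\le mM-c$. By (3.17), $\|p_{j+1}-\bar z_j\|=O(\sqrt\eta)$. For small $\eta$, it follows that $p_{j+1}\in D$. So the lemma applies to every block, and the algorithm is well defined.

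By (3.17) and (C3), $d_K(x_n)\to0$. Hence the lemma applies to the $j$-th block with $\eta$ replaced by some $\eta_j\to0$. Iterating (3.13) over the block gives

$$L(p_{j+1})\le\frac{L(p_j)}{1+cL(p_j)}+O(\sqrt{\eta_j}).$$

Taking upper limits, we find that $L(p_j)\to0$. Finally, $L$ does not increase along a comparison sequence. Thus, for $n_j\le i\le n_{j+1}$,

$$\|x_i-x^*\|\le O(\sqrt{\eta_j})+\sqrt{5L(p_j)}\to0.\qquad\square$$

## 4. Set-contractive regularization

The map $\Psi$ is always a $q$-set contraction, and in finite dimension it is a $0$-set contraction. The range of existence grows as this constant decreases, until it reaches $q^2$.

**Theorem 4.1.** *Let $\Psi$ be a $\kappa$-set contraction, $0\le\kappa\le q$. If*

$$d<\frac{1-\max\{\kappa,q^2\}}{1+q}\,r,$$

*then (1.2) has a solution in $D$.*

*Proof.* Note that $d<m$. Choose $s_0$ with $Md<s_0<1-\max\{\kappa,q^2\}$, and let $p=P_Ku$. For $0\le t\le1$, put

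$$u_t=p+t(u-p),\qquad\Psi_tx=u_t+t\big(\Psi(x+u-u_t)-u\big),\qquad F_t=I-\Psi_t.$$

Each $\Psi_t$ is a $q$-contraction with fixed point $u_t$, and $d_K(u_t)\le d$. Also $\Psi_0\equiv p$ and $\Psi_1=\Psi$. Define

$$U=\{y:d_K(y)<s_0,\ \|y-p\|<3\},\qquad\mathcal H(t,y)=\Psi_t(P_Ky).$$

By Lemma 2.1, $P_K$ is $(1-s_0)^{-1}$-Lipschitz on $\overline U$. The measure $\chi$ is unchanged by adding a compact set or by taking the convex hull with a point. So condition 1 of Lemma 2.4 holds with $\kappa'=\kappa/(1-s_0)<1$. Condition 3 is clear.

To check condition 2, let $y\in\overline U$ satisfy $y=\mathcal H(t,y)$. Put $x=P_Ky$ and $s=d_K(y)$. Then $-F_tx=y-x\in N_K(x)$ and $\|F_tx\|=s<mM$. Completing the square in (3.4) for $F_t$ gives

$$\Big\|x-u_t-\frac{F_tx}{mM}\Big\|\le\frac{qs}{mM}. \tag{4.1}$$

If $s>0$, apply (3.5) with $u_t$ and $\xi=-F_tx/s$. We obtain

$$1-d\le\frac{qs}{mM}+1-\frac{s}{mM}=1-\frac sM.$$

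Thus $s\le Md<s_0$ in every case. By (4.1), $\|x-u_t\|\le s/m<2$, and so $\|y-p\|\le2q+d<3$. Hence $y\in U$.

Lemma 2.4 now gives a solution $x$ of (1.2) with $s=\|Fx\|<mM$. By (3.4) and (3.6),

$$(mM-s)R(x)\le s(2d-d^2-s)\le s(mM-s).$$

Therefore $R(x)\le s<mM$, and $x\in D$. $\square$

**Corollary 4.1.** *If $\dim H_1<\infty$ and $d<(1-q)r$, then (1.2) has a solution in $D$.*

## 5. Sharpness of the thresholds

We first show that, just above the first threshold, any Lipschitz fixed point problem on a ball can be embedded in (1.2).

Let $H_1=E\oplus\mathbb R$, let $\mathbb B$ be the closed unit ball of the Hilbert space $E$, and let $\Phi:\mathbb B\to\mathbb B$ be $\Lambda$-Lipschitz. Fix $\ell,\ell'\in(0,1)$ and put

$$d_0=\frac{1-\ell}{1+\ell'},\qquad u=(0,1-d_0).$$

For $0<\zeta\le\min\{\frac12,d_0\}$, define

$$J(z)=\big(\zeta z,\sqrt{1-\zeta^2\|z\|^2}\big),\qquad K=J(\mathbb B).$$

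The spherical cap $K$ is $1$-prox-regular by Lemma 2.2, and $d_K(u)=d_0$. Put

$$\Theta(z)=\ell\zeta\big(J(\Phi z)-J(z)\big)+(\ell+\ell')\big(0,\sqrt{1-\zeta^2\|z\|^2}-1\big),$$

$$\pi(h)=\min\{1,\ 2(h-1+d_0)_+/d_0\},$$

$$\Psi(v,h)=\big(\ell v,\ \ell+\ell'(1-h)\big)+\pi(h)\,\Theta\big(P_{\mathbb B}(v/\zeta)\big). \tag{5.1}$$

For $x=J(z)$, write $\hat x=J(\Phi z)$.

**Lemma 5.1.** *The map $\Psi$ fixes $u$. The last term of (5.1) has Lipschitz constant at most*

$$\varepsilon(\zeta)=(2\Lambda+6)\zeta+12\zeta^2/d_0.$$

*For $F=I-\Psi$, $x=J(z)$ and $0<\lambda\le1$,*

$$G_\lambda x=\frac{a_1x+a_2\hat x}{\|a_1x+a_2\hat x\|},\qquad a_1=1-\lambda+\lambda\ell(1-\zeta),\quad a_2=\lambda\ell\zeta. \tag{5.2}$$

*Moreover, $-Fx\in N_K(x)$ if and only if $\Phi z=z$, and*

$$\|G_1x-x\|\ge\tfrac12\zeta^2\|\Phi z-z\|. \tag{5.3}$$

*Proof.* Since $\pi(1-d_0)=0$ and $\ell+\ell'd_0=1-d_0$, we have $\Psi u=u$.

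The map $J$ is $2\zeta$-Lipschitz, and its last coordinate is $2\zeta^2$-Lipschitz. Hence $\|\Theta\|\le6\zeta^2$, and $\Theta$ is $(2\Lambda+6)\zeta^2$-Lipschitz. This gives the bound $\varepsilon(\zeta)$.

On $K$ we have $h\ge1-\zeta^2\ge1-d_0/2$, so $\pi(h)=1$. Substitution in (5.1) gives

$$\Psi x=\ell\big((1-\zeta)x+\zeta\hat x\big).$$

Thus $x-\lambda Fx=a_1x+a_2\hat x$. This is a nonzero vector of norm at most $1$ in the convex cone generated by $K$, which proves (5.2). It follows that $G_\lambda x=x$ exactly when $\hat x=x$, and this gives the stated equivalence.

Finally, the angle between $x$ and $\hat x$ is at most $\pi/3$. Hence the component of $G_1x$ orthogonal to $x$ has norm at least

$$\zeta\|\hat x-\langle\hat x,x\rangle x\|\ge\tfrac12\zeta\|\hat x-x\|\ge\tfrac12\zeta^2\|\Phi z-z\|.\qquad\square$$

**Theorem 5.1.** *Fix $0<\tau\le b$, $0<\delta<1$ and $0<\gamma<\tau/\delta$, and let $t>(1-q)/(1+q)$. In each of the following cases there are $B$ and $\psi$ with these constants, and a $1$-prox-regular set $K$ with $d\le t$, having the stated property.*

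**(a)** *$H_1$ is any infinite dimensional Hilbert space, and (1.2) has no solution.*

**(b)** *$H_1=\mathbb R^3$, $D=K$, and (1.2) has exactly one solution $x^*$. Take $A=T=I$, $C=\mathbb R^3$ and $Q=K$, so that (C1) and (C2) hold. For every $x_1\in K\setminus\{x^*\}$ there is $\eta>0$ such that Algorithm 3.1 does not converge, for any $x_0$ and any parameters satisfying (C3), (C4) and (3.3).*

*Proof.* Write $H_1=E\oplus\mathbb R$, and let $B(v,h)=(\tau v,bh)$ and $a=(b-\tau)/(b+\tau)$. Then

$$(I-\omega^{-1}B)(v,h)=(av,-ah),\qquad q=a+\gamma\delta/\omega.$$

Choose $\ell=\ell'\in(a,q)$ so close to $q$ that $d_0<\min\{t,m\}$. Given $\Phi$, choose $\zeta$ so small that $\varepsilon(\zeta)\le q-\ell$ and $D=K$. The latter is possible because $d_0<\sqrt{mM}$. The map

$$\psi=\frac\omega\gamma\big(\Psi-I+\omega^{-1}B\big)$$

has Lipschitz constant at most $\frac\omega\gamma(\ell-a+\varepsilon(\zeta))\le\delta$, and $\omega^{-1}(B-\gamma\psi)=I-\Psi$.

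For (a), take $\Phi$ from Lemma 2.5 and apply Lemma 5.1.

For (b), identify $E$ with $\mathbb C$ and let $\Phi z=P_{\mathbb B}((2+\mathrm i)z)$. Its only fixed point is $0$, so $x^*=J(0)$ is the only solution. Put $\nu(J(z))=|z|$. This function is Lipschitz on $K$.

If $\nu(x)\le\frac13$, then $\Phi z=(2+\mathrm i)z$, and (5.2) gives

$$\nu(G_\lambda x)\ge\frac{a_1+2a_2}{a_1+a_2}\,\nu(x)\ge(1+\lambda\ell\zeta)\nu(x).$$

Also $\|G_\lambda x-x\|\le4\lambda$ on $K$. Hence, for small $\lambda$ and all $x\in K$,

$$\nu(G_\lambda x)\ge\min\{\tfrac14,\ (1+\lambda\ell\zeta)\nu(x)\}.$$

Apply Lemma 3.5 with $X=K$, and define $n_j$, $p_j$ and $\bar z_j$ as in the proof of Theorem 3.2. Then

$$\nu(p_{j+1})\ge\min\{\tfrac14,\ (1+\ell\zeta)\nu(p_j)\}-O(\sqrt\eta).$$

For small $\eta$, induction gives $\nu(p_j)\ge\min\{\frac18,\nu(x_1)\}>0$ for all $j$.

Suppose that $x_n\to x$. Since $d_K(x_n)\to0$, we have $x\in K\setminus\{x^*\}$. As before, Lemma 3.5 applies on the $j$-th block with $\eta_j\to0$. So the comparison sequences tend to $x$ uniformly as $j\to\infty$. By (5.2), uniformly for $y\in K$,

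$$G_\lambda y-y=\lambda\ell\zeta\big(\hat y-\langle\hat y,y\rangle y\big)+O(\lambda^2).$$

On the $j$-th block, $\sum\lambda_i\to1$ and $\sum\lambda_i^2\to0$. Summing over the block, we get

$$0=\lim_{j\to\infty}(\bar z_j-p_j)=\ell\zeta\big(\hat x-\langle\hat x,x\rangle x\big).$$

Thus $\hat x=x$, and so $x=x^*$. This is a contradiction. $\square$

**Theorem 5.2.** *Let $0<q<1$, $0\le\kappa\le q$ and $t>(1-\max\{\kappa,q^2\})/(1+q)$. Suppose that $\dim H_1\ge2$ if $\kappa\le q^2$, and that $\dim H_1=\infty$ if $\kappa>q^2$. There are a $1$-prox-regular set $K$ and a $q$-contraction $\psi$, which is also a $\kappa$-set contraction, such that for $B=I$ and $\gamma=1$ we have $d\le t$ and (1.2) has no solution.*

*Proof.* Here $\psi=\Psi$.

**Case 1:** $\kappa>q^2$. Choose $\ell<\kappa$ and $\ell'<q$ with $d_0<t$. Take $\Phi$ from Lemma 2.5, and take $\zeta$ with $\varepsilon(\zeta)\le\min\{\kappa-\ell,q-\ell'\}$. The affine term in (5.1) is $\max\{\ell,\ell'\}$-Lipschitz, and it differs from $\ell I$ by an affine map with one dimensional range. So $\Psi$ has both required constants. By Lemma 5.1, there is no solution.

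**Case 2:** $\kappa\le q^2$, so that $t>1-q$. Identify a plane in $H_1$ with $\mathbb C$, and let $\Pi$ be the orthogonal projection onto it. Let $K$ be the unit circle of this plane, which is $1$-prox-regular by Lemma 2.2. Choose $u\in\mathbb C$ with $1-t\le|u|<q$, so that $d\le t$. With $\phi=\arcsin q$, put

$$\Psi x=u+(1-e^{\mathrm i\phi}\cos\phi)(\Pi x-u).$$

Since $|1-e^{\mathrm i\phi}\cos\phi|=q$, this is a $q$-contraction. Its range is finite dimensional, so it is a $0$-set contraction.

At a solution $x$, the vector $Fx=e^{\mathrm i\phi}\cos\phi\,(x-u)$ is orthogonal to the tangent $\mathrm ix$. This gives

$$q=\operatorname{Im}(e^{\mathrm i\phi}\bar xu)\le|u|,$$

which is a contradiction. $\square$

**Remark 5.1.** The constant in (3.1) is optimal for every choice of $\tau,b,\gamma,\delta$. The constant in Theorem 4.1 is optimal in terms of $q$ and $\kappa$. We do not claim optimality for each individual operator $B$, and we do not treat equality in Theorem 4.1 when $\kappa<q$.

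## 6. Computational cost

In finite dimension, the first threshold governs the cost of finding a solution. Fix $q\in(0,1)$ and $0<t<1-q$, and consider the following task in $\mathbb R^N$.

A method is given a $1$-prox-regular set $K$ and a point $u$ with $d_K(u)\le t$. It may evaluate an unknown $q$-contraction $\Psi$ that fixes $u$. It must return $x\in D$ with

$$\|x-P_K\Psi x\|\le\varepsilon.$$

By Lemma 3.1 and the proof of Theorem 4.1, this residual is defined on $D$ and vanishes at some point of $D$.

**Theorem 6.1.** *If $t<(1-q)/(1+q)$, then $O(\log(1/\varepsilon))$ evaluations suffice as $\varepsilon\to0$, with a constant depending only on $q$ and $t$.*

*If $(1-q)/(1+q)<t<1-q$, there are $\varepsilon,c>0$, independent of $N$, such that for all large $N$ every deterministic method needs at least $2^{cN}$ evaluations in the worst case. This holds even when $K$ is a spherical cap.*

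*Proof.* The first assertion follows from (3.2).

For the second, use (5.1) with $E=\mathbb R^{N-1}$ and the constant $\Lambda$ of Lemma 2.6. Choose $\ell=\ell'<q$ with $d_0\le t$, and choose $\zeta$ with $\varepsilon(\zeta)\le q-\ell$. These choices do not depend on $N$, and $\Psi$ is a $q$-contraction.

The set $K$ and the point $u$ do not depend on $\Phi$, and one value of $\Psi$ is computed from one value of $\Phi$. Take $\varepsilon=\zeta^2\varepsilon_*/2$. By (5.3), any admissible output $x=J(z)$ satisfies $\|\Phi z-z\|\le\varepsilon_*$. Lemma 2.6 now gives the lower bound $2^{c_*(N-1)}$. $\square$
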